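# Multivalued Hamilton-Jacobi Operators in High Dimension: Sharp Hölder Thresholds and Quadratic Hamiltonians

Claude

*Autonomous unpublished manuscript*

We study how regular a viscosity solution of $H(Du)=f$ must be in order to determine the continuous function $f$. On a ball of $\mathbb R^{16}\times\mathbb R^{16}$ we construct one function, Hölder continuous of every order less than $1/2$, which solves $|D_xu|^2-|D_yu|^2=c$ for all $c\in[-1,1]$. This is impossible at any order greater than $1/2$. More generally, suppose that the Lipschitz constant of $H$ on the ball of radius $R$ is $O(R^\gamma)$, with $\gamma>0$. Then little Hölder continuity of order $\gamma/(1+\gamma)$ determines $f$, in every Banach space with a $\mathcal C^1$ Lipschitz bump. Hölder continuity of the same order does not: for a suitable $H$ in this class there is a bounded counterexample on the whole of $\mathbb R^7$. These two facts follow from an estimate of the distance between subgradients and supergradients. In dimension at least six, this estimate is optimal up to constants for every concave non-Lipschitz modulus of continuity.

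## 1. Introduction

This paper concerns a basic question about the viscosity solutions of M. G. Crandall and P.-L. Lions [1]. Let $H$, $f$ and $g$ be continuous. If one function $u$ solves both $H(Du)=f$ and $H(Du)=g$, must $f=g$? In other words, is the Hamilton-Jacobi operator singlevalued? The question is recorded in [2, Remark 2.5] and by E. El Haddad and R. Deville [3, Remark 3.6].

In finite dimensions the answer is yes for locally Lipschitz $u$, by Rademacher's theorem. It is also yes in dimension one, and for convex or uniformly continuous $H$ (L. C. Evans [4], H. Frankowska [5]), as well as under a weak coercivity condition (R. T. Newcomb and J. Su [6]). The uniformly continuous case was extended to Banach spaces with a $\mathcal C^1$ Lipschitz bump in [3]. Recently H. V. Tran and Y. Yu [7] found a counterexample in a ball of $\mathbb R^4$. Their Hamiltonian is chosen after $u$, as a smooth function separating two closed sets. They give no estimate on its growth or on the modulus of continuity of $u$, and their autonomous example is confined to bounded domains. This leaves open whether natural Hamiltonians can be multivalued, at what regularity singlevaluedness is lost, and what happens on the whole space, which is the setting of [3].

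In section 2, we estimate how close a subgradient and a supergradient of a given size can be chosen. The upper bound is a quantitative form of [3, Corollary 2.2], proved by the usual doubling of variables. The main point is the matching example in $\mathbb R^6$.

In section 3, we deduce the exact Hölder threshold, endpoint included, for each class of Hamiltonians with polynomially growing Lipschitz constants. The counterexamples are bounded and uniformly continuous on all of $\mathbb R^7$.

In section 4, we prove our main result. Every quadratic form with at least sixteen positive and sixteen negative eigenvalues is multivalued on bounded domains, and its critical Hölder exponent is $1/2$. This includes $|p|^2-|q|^2$, the model Hamiltonian of linear-quadratic differential games. For quadratic forms we do not decide the case of exponent exactly $1/2$. We do not claim that any of our dimensions is minimal.

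Several ideas are borrowed. Our examples have the form $v(x)+y\cdot\zeta(x)$, which extends the lifting $F(x)+x\cdot y$ of [7]. Ridges and valleys at all scales also appear there. From convex integration for the Euler equations [8] we take phases transported by a coarse flow and renewed by a partition of unity in time [9], and disjoint periodic families of lines [10]. The choice of scales in section 2 is a standard device of interpolation theory [11].

Let us fix the terminology. For $u$ continuous on an open subset of a Banach space, $D^+u(x)$ (resp. $D^-u(x)$) is the set of derivatives $\varphi'(x)$ of the $\mathcal C^1$ functions $\varphi$ such that $u-\varphi$ has a local maximum (resp. minimum) at $x$. Its elements are the *supergradients* (resp. *subgradients*) of $u$ at $x$. The function $u$ *solves* $H(Du)=f$ if, for every $x$,
$$H\le f(x)\ \text{ on } D^+u(x)\qquad\text{and}\qquad H\ge f(x)\ \text{ on } D^-u(x).$$

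A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ such that $\omega(0)=0$ and $\omega(r)/r\to\infty$ as $r\to0$. We put
$$\omega^*(R)=\max_{0\le r\le1}\big(\omega(r)-Rr\big)\qquad(R\ge0).$$
This function is positive, nonincreasing and $1$-Lipschitz, and it tends to $0$ at infinity. If $\omega(r)=r^\alpha$ with $0<\alpha<1$, it is comparable to $(1+R)^{-\alpha/(1-\alpha)}$. We say that $u$ has modulus $\omega$ if $|u(x)-u(x')|\le\omega(\|x-x'\|)$. We say that $u$ is of class $c^\alpha$ (little Hölder) if it has locally a modulus which is $o(r^\alpha)$. The middle one of three real numbers is denoted by $\operatorname{med}$.

We shall use the following standard facts (see [12, Theorem 2.5.1] for (2)).

**Fact 1.1.** *In $\mathbb R^n$:*

(1) *If continuous functions $u_j$ converge locally uniformly to $u$ and $p\in D^+u(x)$, there are $x_j\to x$ and $p_j\in D^+u_j(x_j)$ with $p_j\to p$.*

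(2) *If $u$ is Lipschitz, $b$ is a continuous vector field and $b\cdot Du\le c$ a.e. near $x$, then $b(x)\cdot p\le c$ for all $p\in D^+u(x)$.*

(3) *Two locally Lipschitz functions have the same derivative a.e. on the set where they agree.*

(4) *If $u(x,y)=v(x)+y\cdot\zeta(x)$ and $(p,q)\in D^\pm u(x,y)$, then $q=\zeta(x)$ and $p\in D^\pm(v+y\cdot\zeta)(x)$.*

By (3), maxima, minima and compositions with piecewise affine functions may be differentiated piece by piece, almost everywhere.

A *bump* is a nonzero function with bounded support. We also need the variational principle of R. Deville, G. Godefroy and V. Zizler [13].

**Theorem 1.2.** *Let $X$ be a Banach space with a $\mathcal C^1$ Lipschitz bump. Let $\Phi:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous, bounded below and not identically $+\infty$. For every $\delta>0$ there is a $\mathcal C^1$ function $g$, with $\|g\|_\infty<\delta$ and $\|g'\|_\infty<\delta$, such that $\Phi+g$ attains its minimum.*

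## 2. The distance between subgradients and supergradients

In this section we prove the following estimate and its optimality.

**Theorem 2.1.** *Let $X$ be a Banach space with a $\mathcal C^1$ Lipschitz bump. There is a constant $C_X$ with the following property. Let $u$ have modulus $\omega$ on a closed ball $B$ of radius $r\le1/2$. Then, for all large $R$, there are interior points $x^\pm$ of $B$ and $p^\pm\in D^\pm u(x^\pm)$ such that:*

(1) $\|p^\pm\|\le C_XR$,

(2) $\|p^+-p^-\|\le C_X\,\omega^*(R)/r$.

**Theorem 2.2.** *There is an absolute constant $C$ with the following property. For every modulus $\omega$ there is a function $u$ on the open unit ball of $\mathbb R^6$, with modulus $C\omega$, such that*
$$|P^+-P^-|\ge\omega^*(|P^-|)\tag{2.1}$$
*for every supergradient $P^+$ and every subgradient $P^-$ of $u$, taken at arbitrary points of the ball.*

Adding dummy variables gives the same example in higher dimensions.

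**Proof of Theorem 2.1.** Leduc's construction ([14, Proposition II.5.1], used in the same way in [3]) provides a Lipschitz function $N$ on $X$, of class $\mathcal C^1$ off the origin, with $N(0)=0$ and $N\ge\|\cdot\|$. Its square is $\mathcal C^1$ on $X$. Let $x_0$ be the centre of $B$ and let $\delta=\omega^*(R)$. On $B\times B$ put
$$\Phi(x,y)=u(y)-u(x)+\sqrt{4R^2N(x-y)^2+\delta^2}+16\,\delta r^{-2}N(x-x_0)^2,$$
and put $\Phi=+\infty$ elsewhere. Then $\Phi(x_0,x_0)=\delta$ and
$$\Phi(x,y)\ge-\delta+R\|x-y\|+16\,\delta r^{-2}\|x-x_0\|^2 .$$

Apply Theorem 1.2 in $X\times X$, and let $(x^+,x^-)$ minimize $\Phi+g$. Since $\Phi(x^+,x^-)<3\delta$, we have $\|x^+-x_0\|<r/2$ and $\|x^+-x^-\|<4\delta/R$. So both points are interior to $B$ when $R$ is large.

Let $\xi$ be the derivative in $x$ of the square root at $(x^+,x^-)$. Freezing one variable at a time gives $p^\pm\in D^\pm u(x^\pm)$ with $\|p^\pm-\xi\|\le C\delta/r$. Moreover $\|\xi\|\le CR$. Here $C$ depends only on $N$, and the result follows. $\square$

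**Proof of Theorem 2.2.** We build two increasing sequences of forests $T_j^\pm$ in $\mathbb R^3$. They will carry all the supergradients, respectively subgradients, of moderate size. We then build a map $\zeta$ which sends the two forests far apart. Below, $K$ is a large absolute constant, and in Steps 1 to 4 the constants $C$ do not depend on $K$.

*Step 1: scales.* Put $\varepsilon_0=1$, $a_j=\omega(\varepsilon_j)$ and $G_j=a_j/\varepsilon_j$, where $\varepsilon_{j+1}$ is the largest power of $3$ below $\varepsilon_j$ for which
$$a_{j+1}\le a_j/K\qquad\text{and}\qquad G_{j+1}\ge KG_j .$$
One of these two conditions fails at $3\varepsilon_{j+1}$. Hence $a_j\le3Ka_{j+1}$ or $G_{j+1}\le3KG_j$.

Now $\omega(r)\le a_{j+1}$ for $r\le\varepsilon_{j+1}$, and $\omega(r)\le G_jr$ for $r\ge\varepsilon_j$. In between, $\omega(r)\le\min(a_j,G_{j+1}r)$. Thus $\omega(r)\le3K(G_jr+a_{j+1})$ for all $r$, and so
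$$\omega^*(3KG_j)\le3Ka_{j+1}.\tag{2.2}$$

We also note that a series whose $j$-th term is bounded by $a_j$ and is $G_j$-Lipschitz has a sum with modulus $4\omega$. Indeed, at distance $r\in[\varepsilon_{j+1},\varepsilon_j]$ the sum varies by at most $2G_jr+3a_{j+1}$, and for $K$ large the coefficients $2$ and $3$ may be replaced by $3/2$ and $5/2$. Both $G_jr$ and $a_{j+1}$ are at most $\omega(r)$. At distance $r\ge1$ the sum varies by at most $4a_0$.

*Step 2: forests.* Let $\Gamma^+(\varepsilon)$ (resp. $\Gamma^-(\varepsilon)$) be the set of points of $\mathbb R^3$ having at least two coordinates which are even (resp. odd) multiples of $\varepsilon$. Each is a cubic lattice graph with edges of length $2\varepsilon$, and
$$\operatorname{dist}\big(\Gamma^+(\varepsilon),\Gamma^-(\varepsilon)\big)\ge\varepsilon,\qquad\Gamma^\pm(\varepsilon)\subset\Gamma^\pm(\varepsilon/3).\tag{2.3}$$

We shall use the following extension property.

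(E) *Consider a map into a Euclidean space, defined on the union of a subgraph of $\Gamma^+(\varepsilon)$ and a subgraph of $\Gamma^-(\varepsilon)$. If it is bounded by $M$ and $L$-Lipschitz on each edge, it has a $(2L+2M/\varepsilon)$-Lipschitz extension to $\mathbb R^3$, bounded by $M$.*

Indeed, two distinct points of the domain at distance less than $\varepsilon$ lie on edges with a common vertex. So the map already has this Lipschitz constant. It remains to apply Kirszbraun's theorem and to project onto a ball.

Write $\Gamma_j^\pm=\Gamma^\pm(\varepsilon_j)$. We define subgraphs $T_j^\pm\subset\Gamma_j^\pm$ containing all the vertices. The graphs $T_0^\pm$ have no edges.

Suppose that $T_j^+$ is given. For $x\in\mathbb R^3$, let $t_1\le t_2\le t_3$ be the distances from its coordinates to $2\varepsilon_j\mathbb Z$, arranged in increasing order. Let $x$ be a vertex of $\Gamma_{j+1}^+$ outside $T_j^+$. Then the $t_i$ are multiples of $2\varepsilon_{j+1}$ and $t_3>0$. Choose a neighbouring vertex $x'$ by decreasing one of the $t_i$ by $2\varepsilon_{j+1}$:

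(i) decrease $t_2$ if $t_1<t_2$;

(ii) decrease $t_1$ if $t_1=t_2>0$, in which case we call $x$ a *tie*;

(iii) decrease $t_3$ if $t_1=t_2=0$.

Let $T_{j+1}^+$ be the union of $T_j^+$ and all these *new edges* $[x,x']$, oriented from $x$ to $x'$. The sum $t_1+t_2+t_3$ decreases along them. So each point of $T_{j+1}^+$ is joined to $T_j^+$ by a unique oriented path along new edges. Define $T_{j+1}^-$ in the same way, using distances to the odd multiples of $\varepsilon_j$.

*Step 3: a function which is steep along the forests.* Each point of $\varepsilon_j\mathbb Z^3$ lies in exactly one of the graphs $\Gamma_j^\pm$. At these points put $\psi_j=\pm2a_j$ on $T_j^\pm$, and $\psi_j=\pm a_j$ on $\Gamma_j^\pm\setminus T_j^\pm$.

Divide each cube of $\varepsilon_j\mathbb Z^3$ into six tetrahedra, according to the order of the distances from the three coordinates to $2\varepsilon_j\mathbb Z$. Distances to the odd multiples of $\varepsilon_j$ give the same triangulation. Extend $\psi_j$ affinely to each tetrahedron. On a tetrahedron,
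$$\psi_j=2a_j-G_j(\alpha_1t_1+\alpha_2t_2+\alpha_3t_3),\qquad\alpha_1,\alpha_3\in\{0,1\},\quad\alpha_1+\alpha_2+\alpha_3=4,$$
and $\alpha_3=1$ unless its edge $\{t_1=t_2=0\}$ lies in $T_j^+$. In particular $\psi_j$ is $4G_j$-Lipschitz. It equals $\pm2a_j$ on all of $T_j^\pm$.

Let $\beta_{j+1}$ equal $\mp G_j\varepsilon_{j+1}$ at the ties of $\Gamma_{j+1}^\pm$ and $0$ at the other vertices, and let it be affine on edges. It vanishes on $\Gamma_j^\pm$. By (E) it extends to a $3G_j$-Lipschitz function bounded by $a_{j+1}$. Put
$$v=\sum_{j\ge0}(\psi_j+\beta_{j+1}).$$

Consider a new edge $[x,x']$ of $T_{j+1}^+$. The terms of index greater than $j$ are constant on it. The terms of index less than $j$ have total Lipschitz constant at most $14G_j/K\le G_j/8$. The edge lies in one tetrahedron, and the slope of $\psi_j+\beta_{j+1}$ along it is at least:

- $2G_j-G_j/2$ in case (i);
- $G_j/2$ in case (ii), because $x$ is a tie and $x'$ is not;
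- $G_j$ in case (iii), because $\alpha_3=1$ and neither endpoint is a tie.

The other sign is symmetric. Hence
$$\pm v\ \text{ increases at rate at least }3G_j/8\text{ along the new edges of }T_{j+1}^\pm.\tag{2.4}$$

*Step 4: a map which separates the forests.* Let $\rho_j$ be the power of $3$ with $a_j/(3K^2)<\rho_j\le a_j/K^2$. We construct $(G_j/K)$-Lipschitz maps $\zeta_j:\mathbb R^3\to\mathbb R^3$ such that $\zeta_j(T_j^\pm)\subset\Gamma^\pm(\rho_j)$. To obtain $\zeta_0$, apply (E) to the map equal to $0$ on $T_0^+$ and to $(\rho_0,\rho_0,\rho_0)$ on $T_0^-$.

Given $\zeta_j$, write $L=G_j/K$, $\rho=\rho_{j+1}$ and $\ell=\rho/L$, and fix a sign. Choose a nearest point map $\pi$ onto $\Gamma^\pm(\rho)$. It moves points by at most $2\rho$. For each ordered pair of points of $\Gamma^\pm(\rho)$ at distance at most $5\rho$, fix a shortest path joining them in $\Gamma^\pm(\rho)$, parametrized at constant speed on $[0,1]$. Its length is at most $C\rho$.

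For $x\in T_{j+1}^\pm$, let $\gamma_x:[0,s]\to T_{j+1}^\pm$ be its path to $T_j^\pm$, run backwards at unit speed. Thus $\gamma_x(0)\in T_j^\pm$ and $\gamma_x(s)=x$. Put
$$q_n=\pi\big(\zeta_j(\gamma_x(n\ell))\big)\quad(0\le n\ell\le s),\qquad q_{-1}=q_0.$$
Then $|q_n-q_{n-1}|\le5\rho$, and $q_0=\zeta_j(\gamma_x(0))$ by (2.3). Write $s=(n+\theta)\ell$ with $n$ an integer and $0\le\theta<1$. Let $\zeta_{j+1}(x)$ be the point with parameter $\theta$ on the chosen path from $q_{n-1}$ to $q_n$.

If $x'$ lies on $\gamma_x$, then $\gamma_{x'}$ is a restriction of $\gamma_x$. So $\zeta_{j+1}$ is $CL$-Lipschitz on each edge. It takes its values in $\Gamma^\pm(\rho)$, equals $\zeta_j$ on $T_j^\pm$, and differs from $\zeta_j$ by at most $C\rho$. Do this for both signs, and extend $\zeta_{j+1}-\zeta_j$ by (E). The resulting map $\zeta_{j+1}$ has Lipschitz constant at most
$$CL+C\rho/\varepsilon_{j+1}\le2CG_{j+1}/K^2\le G_{j+1}/K .$$

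The maps $\zeta_j$ converge uniformly to a map $\zeta$ such that
$$\zeta(T_j^\pm)\subset\Gamma^\pm(\rho_j),\qquad\zeta\ \text{ is }(G_j/8)\text{-Lipschitz on each new edge of }T_{j+1}^\pm.\tag{2.5}$$
Both $v$ and $\zeta$ are bounded by $C\omega(1)$, and by Step 1 they have modulus $C\omega$. So
$$u(x,y)=v(x)+y\cdot\zeta(x)$$
has modulus $C\omega$ on the unit ball of $\mathbb R^6$.

**Claim.** *Let $|y|\le1$ and $U=v+y\cdot\zeta$. If $p\in D^\pm U(x)$ and $|p|<G_j/4$, then $x\in T_j^\pm$.*

Suppose not, and let $0<r<\operatorname{dist}(x,T_j^\pm)$. Choose $x_k\in T_k^\pm$ tending to $x$. From $x_k$, follow the oriented paths to $T_{k-1}^\pm$, then to $T_{k-2}^\pm$, and so on down to $T_j^\pm$. By (2.4) and (2.5), $\pm U$ increases at rate at least $G_j/4$ along the way. For large $k$ this path crosses the sphere of centre $x$ and radius $r$. In the limit we find $z$ on this sphere with $\pm(U(z)-U(x))\ge G_jr/4$. Letting $r\to0$ gives $|p|\ge G_j/4$, a contradiction.

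We now conclude. By Fact 1.1(4), $P^\pm=(p^\pm,\zeta(x^\pm))$. Let $j\ge0$ be the least integer with $|P^-|<G_j/8$. If $|P^+|\ge G_j/4$, then $|P^+-P^-|\ge G_j/8\ge\rho_j$. Otherwise the claim gives $x^\pm\in T_j^\pm$, and $|P^+-P^-|\ge\rho_j$ by (2.3) and (2.5).

On the other hand $\omega^*(24K|P^-|)\le3Ka_j$. This follows from (2.2) if $j\ge1$, and from $\omega^*\le a_0$ if $j=0$. Thus
$$9K^3\,|P^+-P^-|\ge\omega^*(24K|P^-|)\ge\omega^*(9K^3|P^-|),$$
and $9K^3u$ is the required function. $\square$

## 3. Application to the singlevaluedness of Hamilton-Jacobi operators

Following [3], for $u$ in the space $UC(X)$ of uniformly continuous functions, let $A_Hu$ be the set of those $f\in UC(X)$ for which $u$ solves $H(Du)=f$ on $X$. Let $\ell_H(R)$ be the Lipschitz constant of $H$ on the ball of $X^*$ with centre $0$ and radius $R$.

**Proposition 3.1.** *Let $X$ have a $\mathcal C^1$ Lipschitz bump, and let $f,g$ be continuous on an open set $\Omega\subset X$. Suppose that $u$ solves both $H(Du)=f$ and $H(Du)=g$ in $\Omega$. Suppose also that near each point $u$ has a modulus $\omega$ with*
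$$\liminf_{R\to\infty}\ \ell_H(C_XR)\,\omega^*(R)=0 .$$
*Then $f=g$.*

**Theorem 3.2.** *Let $\omega$ be a modulus with $\omega(1)=1$. There are a bounded function $U$ on $\mathbb R^7$ with modulus $C\omega$, a locally Lipschitz function $H:\mathbb R^7\to[0,1]$ and a nonempty open set $\Delta\subset\mathbb R^7$ such that:*

(1) $|DH(p)|\le3/\omega^*(|p|)$ *a.e.;*

(2) *$U$ solves $H(DU)=f$ on $\mathbb R^7$ for every continuous $f:\mathbb R^7\to[0,1]$ vanishing outside $\Delta$.*

*In particular $A_H$ is not singlevalued.*

Together these give the exact Hölder threshold.

**Corollary 3.3.** *Let $\gamma>0$ and $\alpha=\gamma/(1+\gamma)$. Consider the Hamiltonians with $\ell_H(R)=O(R^\gamma)$ as $R\to\infty$.*

(1) *For each of them, on a space with a $\mathcal C^1$ Lipschitz bump, a function of class $c^\alpha$ solves $H(Du)=f$ for at most one continuous $f$.*

(2) *For one of them, on $\mathbb R^7$, there is a bounded $\alpha$-Hölder function $U$ such that $A_HU$ is infinite.*

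Indeed, $\omega(r)=o(r^\alpha)$ implies $\omega^*(R)=o(R^{-\gamma})$, which gives (1). For (2), take $\omega(r)=r^\alpha$ in Theorem 3.2.

**Remark 3.4.** Theorem 3.2 shows that the Lipschitz assumption on $u$ in the argument by Rademacher's theorem cannot be replaced by any weaker modulus. It also shows that no unbounded growth of $\ell_H$, however slow, can be allowed in the theorem of Evans. To see this, let $\ell\ge1$ be nondecreasing and unbounded, and put $r_R=1/((2+2R)\ell(R))$. Let $\omega$ be the least nonnegative concave nondecreasing function with $\omega(1)\ge1$ and $\omega(r_R)\ge1/\ell(R)$ for all $R\ge0$. It is a modulus, with $\omega(1)=1$ and $\omega^*\ge1/(2\ell)$. So the Hamiltonian $H/6$ is multivalued and satisfies $\ell_{H/6}\le\ell$.

**Proof of Proposition 3.1.** Apply Theorem 2.1 in a small ball $B$ of radius $r$. For all large $R$,
$$\inf_Bg-\sup_Bf\le H(p^-)-H(p^+)\le\ell_H(C_XR)\,C_X\,\omega^*(R)/r .$$
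So $\inf_Bg\le\sup_Bf$. Shrinking $B$ gives $g\le f$, and the reverse inequality follows by symmetry. $\square$

**Proof of Theorem 3.2.** Take $u$ from Theorem 2.2, normalized by $u(0)=0$. Let $\chi$ be a smooth function with compact support in the open unit ball of $\mathbb R^6$, equal to $1$ for $|z|\le1/2$. Put $b(z)=(1/4-|z|^2)_+$ and
$$U(z,s)=\chi(z)u(z)+\operatorname{med}\big(-b(z),s,b(z)\big),\qquad\Delta=\{(z,s)\,;\ |s|<b(z)\}.$$
The function $U$ is bounded and has modulus $C\omega$. Its subgradients at points of $\Delta$ have the form $(P^-,1)$, where $P^-$ is a subgradient of $u$.

We compare these with an arbitrary supergradient $(P,\theta)\in D^+U(z,s)$.

- If $b(z)=0$ or $|s|>b(z)$, then $\theta=0$.
- The case $s=-b(z)<0$ cannot occur, because $U(z,\cdot)$ has a convex corner there.
- If $(z,s)\in\Delta$, then $P\in D^+u(z)$.
- If $s=b(z)>0$, then $U(z',b(z'))=u(z')+b(z')$ for $z'$ near $z$. So $P+(\theta-1)Db(z)\in D^+u(z)$, where $|Db(z)|\le1$.

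By (2.1), and since $\omega^*\le1$, in every case
$$|P-P^-|+|\theta-1|\ge\omega^*(|P^-|).$$

Let $\mathcal K$ be the set of all supergradients of $U$, and put
$$H(p)=\min\Big(1,\ \frac{2\operatorname{dist}(p,\mathcal K)}{\omega^*(|p|)}\Big).$$
Then $H$ is nonnegative, vanishes on $\mathcal K$, and equals $1$ at the subgradients of $U$ taken in $\Delta$. This proves (2). Property (1) holds because the distance function and $\omega^*$ are $1$-Lipschitz. $\square$

## 4. Quadratic Hamiltonians

In section 3 the Hamiltonian was adapted to the function. We now prescribe it.

**Theorem 4.1.** *Let $Q$ be a quadratic form on $\mathbb R^n$ with at least $16$ positive and $16$ negative eigenvalues. Let $\Omega\subset\mathbb R^n$ be a nonempty bounded open set. There is a function $u$ on $\Omega$, Hölder continuous of every order less than $1/2$, which solves*
$$Q(Du)=f\quad\text{in }\Omega$$
*for every continuous $f:\Omega\to[-1,1]$. No function of class $c^{1/2}$ has this property.*

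We deduce this from a result on linear transport equations. Write $z=(t,x)\in Z=\mathbb R\times\mathbb R^{15}$.

**Theorem 4.2.** *There are $v:Z\to\mathbb R$, a bounded field $w:Z\to\mathbb R^{15}$ and a constant $C$ such that:*

(1) *if $0<r=|z-z'|\le1/2$, then*
$$|v(z)-v(z')|+|w(z)-w(z')|\le\sqrt r\,\exp\big(C\sqrt{\log(1/r)}\big);$$

(2) *for every $y\in\mathbb R^{15}$ with $|y|\le1$ and every $z\in Z$,*
$$\begin{aligned}\tau+w(z)\cdot p&\le-1&&\text{for all }(\tau,p)\in D^+(v+y\cdot w)(z),\\ \tau+w(z)\cdot p&\ge1&&\text{for all }(\tau,p)\in D^-(v+y\cdot w)(z).\end{aligned}$$

**Proof of Theorem 4.1.** For $s\in\mathbb R$ and $|y|<1$, put
$$u_0(t,x,s,y)=s+v(t,x)+y\cdot w(t,x).$$
By Fact 1.1(4), a supergradient or subgradient $(\tau,p,\theta,q)$ of $u_0$ has $\theta=1$ and $q=w(t,x)$. Hence the form $Q_0=\tau\theta+p\cdot q$ is at most $-1$ on supergradients and at least $1$ on subgradients.

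Since $Q_0$ has signature $(16,16)$, there is a linear injection $J:\mathbb R^{32}\to\mathbb R^n$ with $Q\circ J=Q_0$. For large $\lambda$, the function $u(\xi)=\lambda u_0(J^{T}\xi/\lambda)$ is defined on $\Omega$. As $J^T$ is onto, $D^\pm u(\xi)=J\,D^\pm u_0(J^T\xi/\lambda)$. This proves the first assertion. The second is Corollary 3.3(1) with $\gamma=1$. $\square$

**Remark 4.3.** (1) In the same way, the functions $v+y\cdot w-ct$, for $|c|\le1$, all solve
$$u_t+D_xu\cdot D_yu=0\qquad(x\in\mathbb R^{15},\ |y|<1).$$
They agree at $t=0$ and differ at every point at every later time. No lateral boundary condition is imposed here. For locally Lipschitz solutions, finite speed of propagation rules this out.

(2) For quadratic forms we do not know the least possible signature. Nor do we know whether there is an example of Hölder order exactly $1/2$, or a uniformly continuous example on the whole space. Corollary 3.3(2) gives an example with both of these properties, for a Hamiltonian which satisfies $\ell_H(R)=O(R)$ but is not a quadratic form.

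The rest of the paper proves Theorem 4.2 by iteration. At stage $j$, the required inequalities hold once the velocity is corrected by one of seven drifts of size at most $d_j$. The next stage builds all seven drifts into the velocity, in thin layers labelled by a phase $\Theta$. A second phase $\sigma$ creates ridges and valleys. The summits of the ridges and the bottoms of the valleys lie in layers carrying a suitable drift. Everywhere else the new function is so steep that a drift of size $d_{j+1}$ is enough.

The notation of the proof of Theorem 2.2 is no longer in force. Split $\mathbb R^{15}$ into five orthogonal three-dimensional spaces $E_j$, with $j$ read modulo $5$. Let $e_{j,1},e_{j,2},e_{j,3}$ be an orthonormal basis of $E_j$, and put $e_{j,0}=0$ and $e_{j,-\kappa}=-e_{j,\kappa}$. The index $\kappa$ always runs through $\{-3,\dots,3\}$. For a vector field $b$, write $L_b=\partial_t+b\cdot D_x$. Let $K$ be a large absolute constant and put
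$$d_j=K^{-2j^2},\qquad R_j=K^j,\qquad G_j=R_j/d_j,\qquad a_j=1000\,d_j,\qquad g_j=1+2^{20-j}.$$

**Proposition 4.4.** *There are bounded Lipschitz fields $w_j$ on $Z$, with $w_j=0$ for $j\le20$, and Lipschitz functions $v_j$ and $A_{j,\kappa}^\pm$ for $j\ge20$, such that for all $j\ge20$ and $|y|\le1$:*

(a) *each function $\varphi$ among $v_j$, $A_{j,\kappa}^\pm$ and $y\cdot w_j$ satisfies $|D_x\varphi|\le G_j$ and $|L_{w_j}\varphi|\le R_j$ a.e.;*

(b) $\pm v_j=\max_\kappa A_{j,\kappa}^\pm$;

(c) $L_{w_j+d_je_{j,\kappa}}\big(A_{j,\kappa}^\pm+y\cdot w_j\big)\le-g_j$ *a.e. on the open set* $\{A_{j,\kappa}^\pm>\pm v_j-11a_j\}$;

(d) *$w_{j+1}-w_j$ takes its values in $E_j$, $|w_{j+1}-w_j|\le d_j$ and $|v_{j+1}-v_j|\le150\,a_j$.*

**Proof of Theorem 4.2.** By (d), $v_j$ and $w_j$ converge uniformly to limits $v$ and $w$, and the $w_j$ are uniformly bounded. By (a), $v_j$ and $w_j$ are then $CG_j$-Lipschitz in $(t,x)$. So at distance $r$ the limits vary by at most $C(G_jr+d_j)$, for every $j\ge20$.

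For small $r$, choose $j$ with $d_j\le\sqrt r<d_{j-1}$. Then
$$G_jr\le R_j\,\frac{d_{j-1}}{d_j}\,\sqrt r\le K^{5j}\sqrt r\qquad\text{and}\qquad j\le C\sqrt{\log(1/r)}.$$
This gives (1).

Let $(\tau,p)\in D^+(\pm v_j+y\cdot w_j)(z)$. By (b), there is $\kappa$ such that $A_{j,\kappa}^\pm\le\pm v_j$ with equality at $z$. So $(\tau,p)$ is also a supergradient of $A_{j,\kappa}^\pm+y\cdot w_j$ at $z$. By (c) and Fact 1.1(2),
$$\tau+w_j(z)\cdot p\le-1+d_j|p|.$$
By Fact 1.1(1), we obtain $\tau+w(z)\cdot p\le-1$ on $D^+(\pm v+y\cdot w)(z)$. The upper sign gives the first inequality in (2). The lower sign, applied with $-y$, gives the second. $\square$

We prove Proposition 4.4 by induction. For $j=20$, let $v_j=G_j\,e_{j,1}\cdot x$. Let $A_{j,\kappa}^\pm=\pm v_j$ if $\kappa=\mp1$, and $A_{j,\kappa}^\pm=\pm v_j-11a_j$ otherwise. Then (a), (b) and (c) hold.

Assume that the construction has been carried out up to some $j\ge20$. Put
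$$a=a_j,\qquad\varepsilon=100\,a/G_{j+1},\qquad\eta=4K^{15-10j}.$$
From now on, the constants $C$ depend neither on $K$ nor on $j$. We first construct the phases.

**Lemma 4.5.** *There are Lipschitz functions $\sigma,\Theta:Z\to[-7,7]$ and, for each $\Psi\in\{\pm\sigma,\pm\Theta\}$, a countable family of Lipschitz functions $\Phi\le\Psi$, called the minorants of $\Psi$. Only finitely many minorants are distinct on any bounded set. Each minorant has a direction $e\in\{e_{j+1,\kappa}\,;\ \kappa\ne0\}$, and all six directions occur in each family. Moreover:*

(1) *At each point where $\Psi\le3$, some minorant of $\Psi$ is equal to $\Psi$.*

(2) *Let $\Psi^\circ=\Theta$ if $\Psi=\pm\sigma$, and $\Psi^\circ=\sigma$ if $\Psi=\pm\Theta$. If $\Phi$ is a minorant of $\Psi$ with direction $e$, then*
$$e\cdot D_x\Phi\le-\frac1{30\,\varepsilon}\quad\text{and}\quad|e\cdot D_x\Psi^\circ|\le\frac\eta\varepsilon\qquad\text{a.e. on }\{\Phi>\Psi-1/14\}.$$

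(3) *If $\Phi$ is $\sigma$, $\Theta$ or a minorant, then almost everywhere*
$$|D_x\Phi|\le2/\varepsilon\qquad\text{and}\qquad a\,|L_{w_j+\xi}\Phi|\le CK^{16-j}\quad\text{for all }\xi\in E_j\text{ with }|\xi|\le d_j .$$

**Proof.** Put $T=d_jR_j$. Let $s\mapsto\Xi(s;t,x)$ be the trajectory of $w_{j-1}$ which passes through $x$ at time $t$. For $k\in\mathbb Z$, let $n_k=e_{j+1,i}$, where $i\in\{1,2,3\}$ and $i\equiv k$ modulo $3$. For $|t-kT|\le2T$, put
$$\theta_k(t,x)=\varepsilon^{-1}\,n_k\cdot\Xi(kT;t,x).$$
This function is Lipschitz and constant along trajectories, so $L_{w_{j-1}}\theta_k=0$ a.e.

By (d), $w_{j-1}-w_{j-3}$ takes its values in $E_{j-2}\oplus E_{j-3}$, which is orthogonal to $n_k$. Therefore
$$\varepsilon\,\theta_k(t,x)=n_k\cdot x+\int_t^{kT}n_k\cdot w_{j-3}\big(s,\Xi(s;t,x)\big)\,ds .$$
Since $2TG_{j-1}=2K^{1-2j}$ is small, Gronwall's lemma shows that $\Xi(s;t,\cdot)$ is $2$-Lipschitz for the times in this integral. Hence
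$$|\varepsilon D_x\theta_k-n_k|\le4TG_{j-3}=\eta .\tag{4.1}$$

For $\xi$ as in (3), the vector $w_j+\xi-w_{j-1}$ lies in $E_j\oplus E_{j-1}$. So it too is orthogonal to $n_k$, and its norm is at most $2d_{j-1}$. By (4.1),
$$a\,|L_{w_j+\xi}\theta_k|\le2d_{j-1}\,\eta\,\frac a\varepsilon=\frac{d_{j-1}\,\eta\,G_{j+1}}{50}\le K^{16-j}.\tag{4.2}$$

Let $\chi_k(t)=\min\big(1,(3/2-|t/T-k|)_+\big)$. The $\chi_k$ with $k$ even have sum $1$, and so do those with $k$ odd. At a given time, at most three consecutive $\chi_k$ are nonzero, and the corresponding $n_k$ are orthogonal. Moreover
$$a\,|\chi_k'|\le a/T=1000\,K^{-j}.\tag{4.3}$$

Let $S$ be the odd $28$-periodic function with $S(r)=r$ on $[-7,7]$ and $S(14-r)=S(r)$. Define
$$\sigma=\sum_{k\text{ even}}\chi_k\,S(\theta_k),\qquad\Theta=\sum_{k\text{ odd}}\chi_k\,S(\theta_k).$$
Let $\tilde S$ be the $28$-periodic function equal to $r$ on $[-15/2,5]$, to $(r+5)/2$ on $[5,7]$, and to $S(r)-1$ on $[7,41/2]$. It is $1$-Lipschitz and $0\le S-\tilde S\le1$. Also $\tilde S=S$ on $[-7,5]$, and the slopes of $\tilde S$ are at least $1/2$ on $\{S-\tilde S<1\}$.

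Each $\Psi$ has the form $\sum\chi_kS(\iota\theta_k)$, where $\iota=\pm1$ and $k$ has a fixed parity. For each such $k$, and for $\tilde\theta=\iota\theta_k$ or $\tilde\theta=14-\iota\theta_k$, define the minorant
$$\Phi=\Psi-\chi_k\,(S-\tilde S)(\tilde\theta)-(1/7-\chi_k)_+ .$$
Its direction is $e=-\iota n_k$ in the first case and $e=\iota n_k$ in the second. Up to a function of $t$, $\Phi$ is obtained from $\Psi$ by replacing the $k$-th term by $\chi_k\tilde S(\tilde\theta)$. Where $\chi_k=0$ it equals $\Psi-1/7$, which gives the finiteness assertion. Property (3) follows from (4.1), (4.2) and (4.3).

If $\Psi\le3$, then $\sum\chi_k\big(7-S(\iota\theta_k)\big)\ge4$. At most two terms are nonzero, so one of them is at least $2$. For this $k$ we have $\chi_k\ge1/7$ and $S(\iota\theta_k)\le5$. One of the two choices of $\tilde\theta$ then lies in $[-7,5]$ modulo $28$. This proves (1).

On $\{\Phi>\Psi-1/14\}$ we have $\chi_k>1/14$, and hence $(S-\tilde S)(\tilde\theta)<1$. By (4.1), $\varepsilon\,e\cdot D_x\tilde\theta\le-1+\eta$, while $\varepsilon\,|e\cdot D_x\theta_{k'}|\le\eta$ for every other index $k'$ with $\chi_{k'}\ne0$. Thus
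$$\varepsilon\,e\cdot D_x\Phi\le-\frac{1-\eta}{28}+\eta\le-\frac1{30}\qquad\text{and}\qquad\varepsilon\,|e\cdot D_x\Psi^\circ|\le\eta .$$
This proves (2). $\square$

**Proof of Proposition 4.4.** We drop the index $j$ from $v_j$, $w_j$ and $A_{j,\kappa}^\pm$, and write $v'$, $w'$ for $v_{j+1}$, $w_{j+1}$.

*Step 1: the new functions.* Let $c$ be a piecewise affine $3$-Lipschitz map from $\mathbb R$ into the unit ball of $E_j$, equal to $e_{j,\kappa}$ on $[\kappa-1/4,\kappa+1/4]$ for each $\kappa$. Put $h=10a$ and
$$F^\pm=\pm\max_\kappa\big(A_\kappa^\pm-a|\Theta-\kappa|\big).$$
By (b), and since $|\Theta-\kappa|\le10$,
$$v-h\le F^+\le v\le F^-\le v+h.\tag{4.4}$$
Define
$$V(z,s)=\operatorname{med}\big(F^+(z)+2hs,\ v(z)+hs,\ F^-(z)+2hs\big),$$
$$v'(z)=V(z,\sigma(z)),\qquad w'=w+d_j\,c(\Theta).$$
Property (d) is clear.

Replacing $(v,A_\kappa^+,A_\kappa^-,\sigma)$ by $(-v,A_\kappa^-,A_\kappa^+,-\sigma)$ changes $v'$ into $-v'$ and leaves $w'$ unchanged. So it is enough to construct the functions $A_{j+1,\kappa}^+$.

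The function $s\mapsto V(z,s)-hs$ is nondecreasing. Put
$$P_\kappa=A_\kappa^+-a|\Theta-\kappa|+2h\sigma .$$
It follows from (4.4) that
$$v'\ge F^++2h\sigma=\max_\kappa P_\kappa,\qquad\text{with equality where }\sigma\ge1.\tag{4.5}$$

*Step 2: $v'$ is a maximum of simpler functions.* We introduce three types of functions $f\le v'$, each with a direction $e$. We write $O_f=\{f>v'-a/16\}$.

*Type I.* For each $\kappa$, let
$$f=P_\kappa-a\big(|\Theta-\kappa|-1/8\big)_+,\qquad e=0.$$
By (4.4) and (4.5), on $O_f$ we have $|\Theta-\kappa|<1/4$ and $A_\kappa^+>F^+-a/16>v-11a$.

*Type II.* For each $\kappa$, each $\iota=\pm1$ and each minorant $\Phi$ of $\iota\Theta$, let $e$ be the direction of $\Phi$ and let
$$f=A_\kappa^++2h\sigma+a\,\psi(\Phi-\iota\kappa)-2a\,m_+ ,$$
where $m=\iota(\Theta-\kappa)$ and $\psi(r)=\min(r,\ r/2-1/16)$. Note that $\Phi-\iota\kappa\le m$. Where $m\ge0$, we have $f\le P_\kappa-a/16$. Where $m<0$, we have $f\le P_\kappa-a(\iota\Theta-\Phi)$. So $f\le v'$, and on $O_f$ we have $m<0$ and $\Phi>\iota\Theta-1/16$. Furthermore $f=P_\kappa$ wherever $\Phi=\iota\Theta$ and $m\le-1/8$.

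*Type III.* For each minorant $\Phi$ of $\sigma$, let $e$ be the direction of $\Phi$ and let $f(z)=V(z,\Phi(z))$. Then $f\le v'-h(\sigma-\Phi)$. So $\Phi>\sigma-1/16$ on $O_f$.

At each point, one of these functions equals $v'$. Indeed, if $\sigma\le1$, Lemma 4.5(1) provides one of type III. If $\sigma>1$, then $v'=P_\kappa$ for some $\kappa$. When $|\Theta-\kappa|\le1/8$, the corresponding function of type I equals $v'$. Otherwise choose $\iota$ with $m<-1/8$. Then $\iota\Theta\le3$, and Lemma 4.5(1) provides one of type II.

Let $A_{j+1,\kappa}^+$ be the maximum of all the functions $f$ with direction $e_{j+1,\kappa}$. Locally this is a finite maximum. We have just proved (b) at stage $j+1$.

*Step 3: proof of (a).* If $\varphi$ is one of the functions in (a) at stage $j$, then
$$|L_{w+\xi}\varphi|\le3R_j\qquad\text{a.e., for all }|\xi|\le2d_j.\tag{4.6}$$
Consider any of the functions $v'$, $f$ and $y\cdot w'$. At almost every point, its derivative is that of some $\pm\varphi$, plus a linear combination of the derivatives of $\sigma$, $\Theta$ and a minorant. The absolute values of the coefficients have sum at most $23a$.

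By Lemma 4.5(3) and (4.6), its gradient in $x$ is bounded by
$$G_j+46\,a/\varepsilon\le G_{j+1},$$
and its image under $L_{w'}$ is bounded by
$$3R_j+CK^{16-j}\le R_{j+1}.$$
These bounds pass to the maxima by Fact 1.1(3). As $w'$ is bounded, they also show that the new functions are globally Lipschitz.

*Step 4: proof of (c).* We have $11a_{j+1}\le a/16$. By Fact 1.1(3), it is therefore enough to show that each $f$, with its direction $e$, satisfies
$$L_{w'+d_{j+1}e}\,(f+y\cdot w')\le-g_{j+1}\qquad\text{a.e. on }O_f.\tag{4.7}$$

Let $f$ be of type I. On the open set $O_f$ we have $w'=w+d_je_{j,\kappa}$, and (c) at stage $j$ applies there. So
$$L_{w'}(A_\kappa^++y\cdot w')=L_{w+d_je_{j,\kappa}}(A_\kappa^++y\cdot w)\le-g_j .$$
The difference $f-A_\kappa^+$ is a function of $\sigma$ and $\Theta$ with slopes at most $20a$. By Lemma 4.5(3), since $j\ge20$ and $K$ is large,
$$|L_{w'}(f-A_\kappa^+)|\le CK^{16-j}\le2^{19-j}=g_j-g_{j+1}.$$
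This gives (4.7).

Let $f$ be of type II or III. At almost every point of $O_f$,
$$D(f+y\cdot w')=D(\pm\varphi+y\cdot w)+\alpha_1D\sigma+\alpha_2D\Theta+\alpha_3D\Phi,\tag{4.8}$$
where $\varphi$ is $v$ or one of the $A_\kappa^\pm$, and:

- for type II, $\alpha_1=20a$, $|\alpha_2|\le3d_j=3a/1000$ and $a/2\le\alpha_3\le a$;
- for type III, $\alpha_1=0$, $|\alpha_2|\le2a$ and $10a\le\alpha_3\le20a$.

By Step 2, Lemma 4.5(2) applies on $O_f$. Evaluated in the spatial direction $e$, the last three terms of (4.8) therefore have sum at most
$$\frac a\varepsilon\Big(20\eta+\frac6{1000}-\frac1{60}\Big)\quad\text{for type II},\qquad\frac a\varepsilon\Big(2\eta-\frac13\Big)\quad\text{for type III}.$$
Both numbers are at most $-a/(100\,\varepsilon)=-10^{-4}G_{j+1}$. Evaluated on the vector $(1,w')$, the same three terms have sum at most $CK^{16-j}\le1$, by Lemma 4.5(3). Using (4.6) for the first term of (4.8), we obtain
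$$L_{w'+d_{j+1}e}\,(f+y\cdot w')\le6R_j+1-10^{-4}d_{j+1}G_{j+1}=6R_j+1-10^{-4}KR_j\le-2 .$$
This proves (4.7). None of the conditions imposed on $K$ depends on $j$, so the induction is complete. $\square$

## References

[1] M. G. Crandall, P.-L. Lions: Viscosity solutions of Hamilton-Jacobi equations, Trans. Amer. Math. Soc. 277 (1983) 1–42.

[2] M. G. Crandall, H. Ishii, P.-L. Lions: User's guide to viscosity solutions of second order partial differential equations, Bull. Amer. Math. Soc. 27 (1992) 1–67.

[3] E. El Haddad, R. Deville: The viscosity subdifferential of the sum of two functions in Banach spaces I: First order case, J. Convex Anal. 3 (1996) 295–308.

[4] L. C. Evans: Some min-max methods for the Hamilton-Jacobi equation, Indiana Univ. Math. J. 33 (1984) 31–50.

[5] H. Frankowska: On the single valuedness of Hamilton-Jacobi operators, Nonlinear Anal. 10 (1986) 1477–1483.

[6] R. T. Newcomb II, J. Su: Single valuedness from weakly coercive Hamiltonians, Proc. Amer. Math. Soc. 124 (1996) 1411–1415.

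[7] H. V. Tran, Y. Yu: Pathological viscosity solutions of Hamilton-Jacobi equations, arXiv:2610.05736 (2026).

[8] C. De Lellis, L. Székelyhidi Jr.: Dissipative continuous Euler flows, Invent. Math. 193 (2013) 377–407.

[9] P. Isett: Hölder Continuous Euler Flows in Three Dimensions with Compact Support in Time, Annals of Mathematics Studies 196, Princeton University Press, 2017.

[10] S. Daneri, L. Székelyhidi Jr.: Non-uniqueness and h-principle for Hölder-continuous weak solutions of the Euler equations, Arch. Ration. Mech. Anal. 224 (2017) 471–514.

[11] Yu. A. Brudnyi, N. Ya. Krugljak: Interpolation Functors and Interpolation Spaces I, North-Holland, 1991.

[12] F. H. Clarke: Optimization and Nonsmooth Analysis, Wiley, 1983.

[13] R. Deville, G. Godefroy, V. Zizler: A smooth variational principle with applications to Hamilton-Jacobi equations in infinite dimensions, J. Funct. Anal. 111 (1993) 197–212.

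[14] R. Deville, G. Godefroy, V. Zizler: Smoothness and Renormings in Banach Spaces, Pitman Monographs 64, Longman, 1993.
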